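\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cl}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Deterministic Node-Averaged Complexities of Ruling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node-averaged complexity of a distributed algorithm can be measured by the times at which nodes commit to their outputs (computation time) or by the times at which they halt (termination time). Balliu, Ghaffari, Kuhn, and Olivetti [PODC'22] gave deterministic $(2,\beta)$-ruling set algorithms that achieve $O(\log^* n)$ under both measures, for $\beta=O(\log\Delta)$ and for $\beta=O(\log\log n)$. We determine how small $\beta$ can be. For deterministic \LOCAL{} algorithms on general $n$-node graphs, we show the following.
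\begin{itemize}
\item The smallest $\beta$ that allows node-averaged computation time $O(\log^* n)$ is $\Theta(\sqrt{\log^* n})$. More generally, for all $\beta$ above a constant, and up to an additive $O(\log^* n)$, the optimal time lies between two iterated logarithms of the maximum degree $\Delta$, each with $\Theta(\beta^2)$ iterations.
\item For termination time, the smallest such $\beta$ is $\Theta(\log^* n)$, and the number of iterations is $\Theta(\beta)$.
\item The two measures can therefore be far apart. For every $k$, there is a constant $\beta$ for which the optimal termination time is at least $k$-fold exponential in the optimal computation time.
\end{itemize}
The lower bounds use a distribution of correlated identifiers that is obtained from Brouwer's fixed point theorem.
\end{abstract}

\section{Introduction}

Node-averaged complexity charges each node of a network for its own running time, instead of charging everyone for the slowest node~\cite{Feu,BT}. Balliu, Ghaffari, Kuhn, and Olivetti~\cite{BGKO} discovered that ruling sets are particularly easy under this measure. A $(2,\beta)$-ruling set is an independent set that has a member within distance $\beta$ of every node. For $\beta=1$ this is a maximal independent set (MIS), for which they prove a superconstant lower bound. For $\beta=2$ they give a randomized algorithm with node-averaged complexity $O(1)$. Their deterministic algorithms achieve $O(\log^* n)$, but they need $\beta=O(\log\Delta)$ or $\beta=O(\log\log n)$.

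The same paper points out that two definitions of a node's running time are in use. One stops the clock when the node commits to its output, and lets the node keep helping others. The other stops it when the node halts. The algorithms of~\cite{BGKO} perform equally well under both. This suggests a question: \emph{how large must $\beta$ be for a deterministic algorithm to reach $O(\log^* n)$, and does the answer depend on the definition?} We find the answer up to constant factors for both definitions, and it does depend on the definition.

\subsection{Our Contributions}

We write $\log^{(k)}$ for the $k$ times iterated logarithm, and we let $\tow_0(x)=x$ and $\tow_{k+1}(x)=2^{\tow_k(x)}$. All statements concern deterministic \LOCAL{} algorithms for general $n$-node graphs of maximum degree at most $\Delta<n$, where $n$ and $\Delta$ are known. Hidden constants do not depend on $r$ or $\beta$.

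\paragraph{Computation Time.} Our main result is the following trade-off.

\begin{theorem}\label{thm:comp}
\begin{enumerate}[label=(\alph*)]
\item For every integer $r\ge1$, a $(2,7r)$-ruling set can be computed with node-averaged computation time $O\big(\log^* n+(\log^{(r^2)}\Delta)^3\big)$.
\item There is a constant $C$ such that, for all integers $\beta,T\geq1$ and $n>\Delta\ge\tow_{C\beta^2}(T)$, every $(2,\beta)$-ruling set algorithm has node-averaged computation time greater than $T$.
\end{enumerate}
\end{theorem}

To our knowledge, the best previous lower bound for $\beta\ge2$ was $\Omega(\log^* n)$ for constant $\beta$, which follows from Feuilloley's results on cycles~\cite{Feu}. Part (b) shows that no constant $\beta$ admits a matching upper bound on general graphs.

\paragraph{Termination Time.} If nodes are charged until they halt, the square disappears.

\begin{theorem}\label{thm:term}
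\begin{enumerate}[label=(\alph*)]
\item For every integer $r\ge1$, a $(2,4r)$-ruling set can be computed with node-averaged termination time $O\big(\log^* n+(\log^{(r)}\Delta)^3\big)$.
\item There is a constant $C$ such that, for all integers $\beta,T\ge1$ and $n>\Delta\ge\tow_{C\beta}(T)$, every $(2,\beta)$-ruling set algorithm has node-averaged termination time greater than $T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\Delta=n-1$. Node-averaged computation time $O(\log^* n)$ is achievable with $\beta=O(\sqrt{\log^* n})$ and requires $\beta=\Omega(\sqrt{\log^* n})$. Node-averaged termination time $O(\log^* n)$ is achievable with $\beta=O(\log^* n)$ and requires $\beta=\Omega(\log^* n)$. Moreover, for every $k$ there is a constant $\beta$ such that, for all large $n$, the optimal termination time is at least $\tow_k$ of the optimal computation time.
\end{corollary}
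\begin{proof}
For the upper bounds, take $r=\lceil\sqrt{\log^* n}\,\rceil$ and $r=\log^* n$, respectively. The lower bounds follow from $\log^*\tow_h(T)\le h+\log^* T$. For $\beta=7r$ and large $n$, the computation time is at most $\log^{(r^2-1)}n$ and the termination time is at least $\log^{(7Cr+1)}n$. It suffices to take $r^2\ge 7Cr+k+2$.
\end{proof}

Our bounds determine the number of iterated logarithms up to a constant factor. They do not give the exact complexity for a specific value such as $\beta=2$. Also, unlike the ruling set algorithms of~\cite{BGKO}, our algorithms use large messages.

\subsection{Other Related Work}

Feuilloley~\cite{Feu} introduced averaged computation time, and Barenboim and Tzur~\cite{BT} studied averaged termination time. The latter work already uses stages whose lengths grow exponentially, to obtain iterated-logarithmic upper bounds for coloring graphs of small arboricity. Locally checkable problems on bounded-degree trees are studied in~\cite{BBKOS1,BBKOS2}. We do not know of an earlier separation of the two measures.

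In the worst case, ruling sets are much harder. For constant $\beta$, deterministic algorithms need $\Omega(\min\{\Delta^{1/\beta},\log_\Delta n\})$ rounds~\cite{BBKO}. For $\beta=O(\log\log n)$, $\tilde O(\log n)$ rounds suffice~\cite{GG}. Fast randomized algorithms for sparse graphs appear in~\cite{BMU,BLMU}.

Our algorithms start with the halving step of~\cite{BGKO} and rely on the local rounding method of~\cite{GK,FGGKR}. Our lower bound borrows several ideas. Labelings of trees with consistent edge statistics come from the theory of unimodular networks~\cite{AL,BC}. Passing through high-girth lifts is familiar from~\cite{KMW,BGKO}. We remove unique identifiers by a Ramsey argument in the spirit of~\cite{NS}, using Erd\H{o}s's box theorem~\cite{Erd} to keep the loss small. Finally, our backward recursion on conditional probabilities resembles round elimination~\cite{BFH,KS}. Unlike there, our input distribution depends on the algorithm.

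\subsection{Organization of the Paper}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:lb} the lower bounds. The proofs of some standard tools are in Appendices~\ref{app:alg} and~\ref{app:lb}.

\section{Model and Definitions}\label{sec:model}

We work in the \LOCAL{} model~\cite{Lin}. The network is a graph $G$, not necessarily connected. Initially, each node knows $n$, $\Delta$, its ports, and its unique $O(\log n)$-bit identifier. In each synchronous round it can send an arbitrary message to each neighbor. Our lower bounds hold even if the identifiers are $1,\dots,n$.

\begin{definition}[Computation and Termination Time]
The \emph{computation time} of a node is the number of rounds after which it irrevocably decides whether it is in the ruling set. The node may keep communicating afterwards. Its \emph{termination time} is the number of rounds after which it has decided and irrevocably halts. The \emph{node-averaged} computation or termination time of an algorithm is the mean of the respective time over all nodes, maximized over all graphs and identifier assignments.
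\end{definition}

The power $G^k$ joins nodes at distance at most $k$ in $G$. Logarithms are binary, and in $\log^{(k)}$ we replace values below $1$ by $1$. We write $[m]=\{1,\dots,m\}$, $z_+=\max\{z,0\}$, and $\cl{z}=\min\{z_+,1\}$.

\section{Algorithms}\label{sec:alg}

\subsection{Rounding and Preprocessing}

We use two consequences of local rounding, proved in Appendix~\ref{app:alg}. Both assume a proper coloring of the fourth power of the graph with $\zeta=\Delta^{O(1)}$ colors. Such a coloring takes $O(\log^* n)$ rounds~\cite{Lin} and remains valid in subgraphs.

\begin{lemma}[Partial MIS, following~\cite{FGGKR}]\label{lem:mis}
In graphs of maximum degree at most $L$, $L\ge2$, there is a step of $O(\log L\,(\log L+\log^*\zeta))$ rounds that selects an independent set and deletes it together with its neighbors, such that after $O(i+\log L)$ steps at most a $2^{-i}$ fraction of the nodes remains.
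\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Let $K\ge256$ be a power of two and let $C$ be a set of nodes. Consider a family of subsets of $C$ with nonnegative weights of total at most $W|C|$, where $W$ is known. Suppose that the size of each set is a positive multiple of $K^2$, and that each set is held by a node within distance $2$ of all its elements. In $O(\log^2K\,(\log K+\log^*\zeta))$ rounds, we can compute $Q\subseteq C$ with $|Q|\le|C|/K$ such that the sets $S$ with $|S\cap Q|<|S|/(2K^2)$ have total weight at most $W|C|/K$.
\end{lemma}

Both algorithms begin with $r$ halving steps, as in~\cite{BGKO}. In each step, active nodes without active neighbors join the ruling set. The other active nodes compute a dominating set that contains at most half of them, in $O(\log^* n)$ rounds~\cite{KP}, and only this set stays active. All other nodes halt. We are left with an induced subgraph $G'$ on $n'\le n/2^r$ nodes, and any $(2,\beta')$-ruling set of $G'$ completes a $(2,\beta'+r)$-ruling set of $G$. These steps and the coloring of $G'$ cost $O(\log^* n)$ on average.

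We then run $E$ stages on $G'$, where $E=r$ for Theorem~\ref{thm:term} and $E=r^2$ for Theorem~\ref{thm:comp}. For a large constant $c$, let
\[
k_1=\lceil c\,(r^2+\log^{(E)}\Delta)\rceil,\qquad k_{e+1}=\lfloor 2^{k_e/8}\rfloor,\qquad K_e=2^{k_e}.
\]
Then $k_{e+1}\ge 2k_e$ and $\log^*\zeta=O(k_1)$. Since $k_{e+1}/16\ge2^{k_e/16}$, we also have $K_E\ge\Delta$.

\begin{lemma}\label{lem:time}
Suppose that stage $e$ takes $O(rk_e^3)$ rounds and leaves at most $2n'/K_e$ nodes unfinished, and that the nodes left after stage $E$ are finished by Lemma~\ref{lem:mis}. Then the average finishing time is $O(\log^* n+(\log^{(E)}\Delta)^3)$.
\end{lemma}
\begin{proof}
Stage $1$ costs $O(rk_1^3n/2^r)=O(n(\log^{(E)}\Delta)^3)$ in total. Stage $e+1$ costs $O(k_{e+1}^4n'/K_e)=O(n'/\sqrt{K_e})$, and these terms sum to $O(n')$. The final steps cost $O(k_E^3n'/K_E)=O(n')$.
\end{proof}

\subsection{Termination Time}

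\begin{proof}[Proof of Theorem~\ref{thm:term}(a)]
In stage $e$, let $H$ be the graph induced by the nodes that have not halted. Call a node a \emph{hub} if its degree in $H$ is at least $K_e^2$, and let $C$ consist of the hubs and their neighbors. Each $v\in C$ picks a hub in its closed neighborhood and a set $\Gamma(v)$ of $K_e^2$ neighbors of that hub. We apply Lemma~\ref{lem:sample} to these sets with unit weights and $K=K_e$. We keep $Q$ and the nodes $v$ with $\Gamma(v)\cap Q=\emptyset$. The other nodes of $C$ decide not to join and halt.

The graph $H-C$ has maximum degree less than $K_e^2$. We run $O(k_e)$ steps of Lemma~\ref{lem:mis} on it, so that at most a $1/K_e$ fraction remains. The selected nodes join the ruling set, and they and all their neighbors in $H$ halt.

The stage takes $O(k_e^3)$ rounds and leaves at most $2n'/K_e$ nodes, so Lemma~\ref{lem:time} applies. Every node that halts is within distance $3$ of a node that joined or remains. In stage $E$ the set $C$ is empty, so this stage and the final steps together compute an MIS. We obtain a $(2,3r)$-ruling set of $G'$.
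\end{proof}

\subsection{Computation Time}

The algorithm above can lose distance in every stage. To do better, we let decided nodes keep taking part. In each stage we choose a sparse set of \emph{protected} nodes, and each of them keeps its nearest candidate for the ruling set. Only unprotected nodes lose distance. We make sure that every node starts a short walk on which, in every stage, at most one node is unprotected. After $r^2$ stages, one of the $r+1$ nodes of the walk has lost distance fewer than $r$ times.

\paragraph{Classes.} Let $L_0=1$ and $L_m=\prod_{e\le m}4K_e^4=K_m^{O(1)}$. Put $G_E=G'$. For $m=E,\dots,1$, let $C_m$ consist of the nodes of degree at least $L_m$ in $G_m$ and their neighbors in $G_m$, and let $G_{m-1}=G_m-C_m$. Let $C_0=V(G_0)$. This takes $O(E)=O(k_1)$ rounds. The graph $G_{m-1}$ has maximum degree less than $L_m$, and $C_E=\emptyset$. For $m\ge1$, every $v\in C_m$ fixes a set $\Gamma(v)\subseteq C_m$ of $L_m$ nodes within distance $2$ of $v$, as in the previous proof.

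\paragraph{Protected Nodes.} Fix a class $C=C_m$, and let $\ell_e=L_m/L_e$. In each stage $e\le m$ we choose a protected set $P_e\subseteq C$. Let $U_e(v)=\{e'\le e: v\notin P_{e'}\}$. For $F\subseteq[e]$ and $0\le k\le r$, call the triple $(v,F,k)$ \emph{good after stage $e$} if
\begin{itemize}[noitemsep]
\item $U_e(v)\cap F=\emptyset$, and
\item $k=0$, or $(u,F\cup U_e(v),k-1)$ is good after stage $e$ for at least $\ell_e$ nodes $u\in\Gamma(v)$.
\end{itemize}
Before the first stage, that is for $e=0$, all triples $(v,\emptyset,k)$ are good.

\begin{lemma}\label{lem:protect}
In $O(rk_e^3)$ rounds we can choose $P_e$ with $|P_e|\le|C|/K_e$ such that every triple that is good after stage $e-1$ is good after stage $e$.
\end{lemma}
\begin{proof}
Consider the triples that are good after stage $e-1$. Each triple $(v,F,k)$ with $k\ge1$ picks $\ell_{e-1}$ good triples $(u,F\cup U_{e-1}(v),k-1)$ with $u\in\Gamma(v)$ as its \emph{children}. We assign weights in order of decreasing $k$: a triple has weight $1$, plus a $1/\ell_{e-1}$ share of the weight of each of its parents. For each $k$, the total weight is at most $W|C|$, where $W=(r+1)2^{e-1}$.

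Call all triples with $k=0$ \emph{served}. For $k=1,\dots,r$, each triple with at least $\ell_{e-1}/2$ served children forms a set from the nodes of exactly $\ell_{e-1}/2$ of them. We apply Lemma~\ref{lem:sample} to these sets, with the weights of the triples and $K=K_e^2$, and obtain $Q_k$. The triple is served if its set contains at least $\ell_{e-1}/(4K_e^4)=\ell_e$ nodes of $Q_k$. Let $P_e$ consist of $Q_1,\dots,Q_r$ and the nodes of all unserved triples.

Let $z_k$ be the weight of the unserved triples with last entry $k$. A triple with too few served children passes at least half of its weight to unserved triples. Hence $z_k\le2z_{k-1}+W|C|/K_e^2$. As all weights are at least $1$,
\[
|P_e|\le (r+2^{r+1}W)\,|C|/K_e^2\le|C|/K_e .
\]

If $(v,F,k)$ is served and $v\in P_e$, then $(v,F\cup\{e\},k)$ is good after stage $e$. This follows by induction on $k$, using the $\ell_e$ served children in $Q_k$. Now take any good triple $(v,F,k)$ with $k\ge1$. If $v\in P_e$, then $U_e(v)=U_{e-1}(v)$, and the triple stays good because, by induction, its children do. If $v\notin P_e$, the triple is served. Its served children in $Q_k$ are then good with $e$ added to their second entry, which is what the definition requires. Triples with $k=0$ clearly stay good.
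\end{proof}

\paragraph{Candidates.} Let $R_0=C$. In stage $e\le m$, every node of $P_e$ picks a nearest node of $R_{e-1}$, and $R_e$ is the set of picked nodes. Thus $|R_e|\le|C|/K_e$. The nodes of $R_{e-1}\setminus R_e$ decide not to join.

\begin{lemma}\label{lem:dist}
For all $v\in C$ and $e\le m$, we have $\dist(v,R_e)\le6r-4$.
\end{lemma}
\begin{proof}
If $u\in P_e$, then $\dist(u,R_e)=\dist(u,R_{e-1})$. If $u\notin P_e$, then $\Gamma(u)$ contains a node of $P_e$, because $(u,\emptyset,r)$ is good after stage $e$. In this case the distance grows by at most $4$. Hence $\dist(u,R_e)\le4|U_e(u)|$ for all $u$.

Unfolding the goodness of $(v,\emptyset,r)$ gives nodes $v=u_0,u_1,\dots,u_r$ with $u_{i+1}\in\Gamma(u_i)$ and pairwise disjoint sets $U_e(u_i)$. Since $e\le r^2$, one of these sets has at most $r-1$ elements. Thus $\dist(v,R_e)\le 2r+4(r-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(a)]
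In stage $e$, all classes $C_m$ with $m\ge e$ compute $P_e$ and $R_e$ in parallel. At the same time, the final candidates of $C_{e-1}$ enter a \emph{pool}; for $C_0$, all nodes are final candidates. Pool nodes with a neighbor in the ruling set decide not to join. The pool lies in $G_{e-1}$, so its maximum degree is less than $L_e$. We run $O(k_e)$ steps of Lemma~\ref{lem:mis} on it and add the selected nodes to the ruling set. At most $n'/K_e$ nodes remain in the pool, and they stay there for the next stage.

The stage takes $O(rk_e^3)$ rounds and leaves at most $2n'/K_e$ nodes undecided. After stage $E$, all undecided nodes are in the pool, so Lemma~\ref{lem:time} applies. The output on $G'$ is an MIS of the graph induced by all final candidates. By Lemma~\ref{lem:dist}, it is a $(2,6r-3)$-ruling set of $G'$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Our Plan}

We run the algorithm on squares of regular high-girth graphs. There, every independent set is small. The nodes that a fast algorithm has not yet ruled out therefore form a shrinking sequence of sparse sets. We show that these sets eventually miss an entire ball.

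Independent random identifiers cannot show this, because they let the algorithm imitate a randomized one. A worst-case lower bound does not suffice either, because the bad neighborhood that it provides may be very rare. Instead, we reveal a random labeling of a tree one level at a time, and we correlate the branches at each node. This can make all neighbors of a node behave well at once, without changing the distribution seen by any single edge.

Nodes get \emph{roles} $0,\dots,r$, such that all neighbors of a node of role $i$ have role $i+1$. Phase $d$ empties balls of radius $d-i$ around nodes of role $i$, and it consists of epochs $(d,p)$ for decreasing $p$. In epoch $(d,p)$, nodes of role $p$ are hardly conditioned at all. The algorithm thus cannot afford to keep even a bounded set of candidates near each of them. Nodes of role $p-1$ choose their neighbors so that all but a few exceptional ones lose these candidates. The exceptions are handled in the next epoch. Each epoch costs one exponentiation, and there are $\Theta(r^2)$ epochs. For termination time, two epochs per phase will suffice.

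Which neighbors behave well depends on the distribution of later levels, which in turn depends on the choices at earlier levels. We resolve this circularity with a fixed point.

\subsection{From Algorithms to Tables}

Let $\T$ be the infinite rooted $q$-regular tree, with its edges properly colored by $[q]$. The colors identify every ball of radius $t$ with the one around the root. A \emph{$t$-view} is a labeling of this ball with labels from $[M]$. It is \emph{proper} if all its labels are distinct.

Fix $J<q$. A distribution on $J$-views is \emph{balanced} if, for each color $\alpha$, the $(J-1)$-views of the root and of its $\alpha$-neighbor form an exchangeable pair. A \emph{table} is a sequence $A_1,\dots,A_J$, where $A_t$ is a set of proper $t$-views, and the restriction of a view in $A_t$ to radius $t'<t$ lies in $A_{t'}$. A node is \emph{dead at time $t$} if its $t$-view is not in $A_t$. A dead node is also dead at all later times. A table is \emph{$\Theta$-sparse} if, for every balanced distribution and every $t$, the $t$-view of the root lies in $A_t$ with probability at most $\Theta/t$.

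Fix an algorithm, as well as $n$ and $\Delta$. We run it on graphs $B^2$, where $B$ locally looks like $\T$, and we name each port by the colors of the corresponding path in $B$. What a node does in the first $\lfloor t/2\rfloor$ rounds is then determined by the identifiers within distance $t$ in $B$. Call a node \emph{eliminated} once it has decided not to join. For termination time, we also require that it has halted.

Each tuple $(z_1,\dots,z_M)$ of distinct identifiers defines a table. A proper $t$-view belongs to $A_t$ if, after replacing each label $a$ by $z_a$, its root is not eliminated by round $\lfloor t/2\rfloor$. A \emph{box} consists of disjoint sets $S_1,\dots,S_M$ of identifiers such that all tuples in $S_1\times\dots\times S_M$ define the same table. Let $\T'$ be $\T$ truncated at depth $2J$.

\begin{lemma}\label{lem:box}
There is a constant $c$ such that the following holds for $n>\Delta\ge\tow_c(q+M)$. If the algorithm has node-averaged time at most $T$, then there is a box with $|S_a|\ge|V(\T')|$ for all $a$ whose table is $(4T+1)$-sparse.
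\end{lemma}

The proof is in Appendix~\ref{app:lb}. Given this box, every labeling of $\T'$ defines an \emph{execution}: the $k$-th node of $\T'$ gets the $k$-th identifier of the set $S_a$ named by its label, and we run the algorithm on the square of $\T'$, padded with isolated nodes. In this execution, a node of depth at most $J-2$ that has a proper $t$-view and is dead at time $t$ is eliminated by round $\lfloor t/2\rfloor$.

\subsection{Correlated Labelings}\label{sec:process}

Fix an integer $r$ with $1\le r<q$, and numbers $\tau(j)\in(0,1/2]$ for $0\le j<J$.

\paragraph{States.} A \emph{state} of level $0$ is a label, and its \emph{mark} is $\kappa=0$. A state of level $j+1$ is a tuple $x'=(x,\kappa,y_1,\dots,y_q)$ with a mark $\kappa=\kappa(x')\in\{0,\dots,r\}$ and states $x,y_1,\dots,y_q$ of level $j$. We write $x'^-=x$ and $x'[\alpha]=y_\alpha$, and we call $x'$ an \emph{extension} of $x$. Each $y=y_\alpha$ must be \emph{$\alpha$-compatible} with $x$, which for $j\ge1$ means $y^-=x[\alpha]$ and $y[\alpha]=x^-$. At level $0$, all pairs are compatible.

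For $j'\le j$, the \emph{predecessor} $x_{j'}$ of $x$ is the state of level $j'$ obtained by applying $x\mapsto x^-$ repeatedly. A state $x$ of level $j$ defines a $j$-view: the root has label $x_0$, and the view of its $\alpha$-neighbor is that of $x[\alpha]$. Compatibility makes this consistent.

\paragraph{The Distribution.} A \emph{weight system} assigns numbers
\[
0\le w^0(x,\alpha,y)\le\dots\le w^r(x,\alpha,y)=1
\]
to every $\alpha$-compatible pair $x,y$ of level less than $J$. It defines distributions $\nu_j$ on the states of level $j$, starting with the uniform distribution $\nu_0$. For $\nu_j(x)>0$, let $\lambda_{x,\alpha}$ be $\nu_j$ conditioned on being $\alpha$-compatible with $x$. We write $\lambda_{x,\alpha}(f)$ for the mean of a function $f$ under this distribution. Let
\[
a_i(x,\alpha)=\lambda_{x,\alpha}\big(w^i(x,\alpha,\cdot)\big),\qquad b_r(x)=1,\qquad b_i(x)=b_{i+1}(x)\big(\min_\alpha a_i(x,\alpha)-\tau(j)\big)_+ ,
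\]
and $b_{-1}=0$. Define measures $\lambda^{\le i}_{x,\alpha}(y)=b_i(x)\,w^i(x,\alpha,y)\,\lambda_{x,\alpha}(y)/a_i(x,\alpha)$, taken to be zero if $b_i(x)=0$. They have mass $b_i(x)$, and they increase with $i$ because $b_i\le b_{i+1}a_i$.

To draw a state from $\nu_{j+1}$, draw $x$ from $\nu_j$ and then draw $\kappa$ with probability $b_\kappa(x)-b_{\kappa-1}(x)$. Finally, draw the $y_\alpha$ \emph{independently}, each from the normalization of $\lambda^{\le\kappa}_{x,\alpha}-\lambda^{\le\kappa-1}_{x,\alpha}$. This has three properties.
\begin{enumerate}[label=(P\arabic*)]
\item Given $x$, the state $y_\alpha$ has distribution $\lambda_{x,\alpha}$. The pair $(x,y_\alpha)$ is exchangeable, so the view of a state drawn from $\nu_J$ is balanced.
\item $\Pr[\kappa\le i\mid x,y_\alpha]=b_i(x)w^i(x,\alpha,y_\alpha)/a_i(x,\alpha)$. This is at least $b_i(x)w^i(x,\alpha,y_\alpha)$, and it is zero if the weight is zero.
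\item Given $x$ and $\kappa$, the distribution of $y_\alpha$ is at most $\tau(j)^{-2}\lambda_{x,\alpha}$ pointwise.
\end{enumerate}
For (P1), a compatible pair has probability $\nu_j(x)\nu_j(y)$ divided by the probability of the pair $(x^-,x[\alpha])$ at the previous level. By induction, this is symmetric and the denominator is at least $\nu_j(x)$. For (P3), note that $b_\kappa-b_{\kappa-1}\ge\tau(j)b_\kappa$, and that $b_\kappa>0$ implies $a_\kappa\ge\tau(j)$.

From now on, we only consider states and pairs of positive probability. For a function $f$ on level $j+1$, let $\E[f\mid y]$ be its mean over the extensions $y'$ of $y$. Let $\E[f\mid y,\alpha,x]$ be its mean when we also condition on $y'[\alpha]=x$. For $x'$ of level $j+1$, we then have $\lambda_{x',\alpha}(f)=\E[f\mid x'[\alpha],\alpha,x'^-]$. Define the \emph{influence}
\[
I_f(x',\alpha)=\big(\lambda_{x',\alpha}(f)-\tau(j)^{-2}\,\E[f\mid x'[\alpha]]\big)_+ .
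\]
We will twice use the standard inequality
\begin{equation}\label{eq:bessel}
\textstyle\sum_\alpha\Var\big(\E[f\mid Y_\alpha]\big)\le\Var f\le\min\{\E f,\,1/4\},
\end{equation}
valid for a $[0,1]$-valued function $f$ of independent variables $Y_1,\dots,Y_q$.

\begin{lemma}\label{lem:influence}
For every $[0,1]$-valued $f$ on level $j+1$, we have $\E\sum_\alpha I_f(x',\alpha)^2\le\E f$.
\end{lemma}
\begin{proof}
Fix $y$. Let $h_\kappa$ be the mean of $f$ given $y$ and the mark $\kappa$, and let $h_{\kappa,\alpha}(x)$ be its mean given also $y'[\alpha]=x$. By (P3), $\Pr[\kappa\mid y,\alpha,x]\le\tau(j)^{-2}\Pr[\kappa\mid y]$. Hence
\[
\E[f\mid y,\alpha,x]-\tau(j)^{-2}\E[f\mid y]\le\sum_\kappa\Pr[\kappa\mid y,\alpha,x]\,\big(h_{\kappa,\alpha}(x)-h_\kappa\big).
\]
Square the positive part, average over $x\sim\lambda_{y,\alpha}$, and sum over $\alpha$. By Jensen's inequality and \eqref{eq:bessel}, the result is at most $\sum_\kappa\Pr[\kappa\mid y]\,h_\kappa=\E[f\mid y]$. Now average over $y$ and use exchangeability.
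\end{proof}

The next lemma is proved by an entropy count in Appendix~\ref{app:lb}.

\begin{lemma}\label{lem:proper}
For every weight system, the view of a state drawn from $\nu_J$ is improper with probability at most $q^{O(J)}/\log M$.
\end{lemma}

\subsection{Choosing the Weights}

\paragraph{The Schedule.} Fix an integer $\Theta\ge1$ and a \emph{width} $\omega\in\{1,r\}$. There are phases $d=0,\dots,r$. Phase $d$ consists of the epochs $(d,p)$ for $p=d,d-1,\dots,(d-\omega)_+$, in this order. Number all epochs $e=1,\dots,E$. Let $s_0=\max\{\Theta,100^{r+1}\}$ and $s_e=2^{s_{e-1}^3}$. Epoch $e$ consists of the levels $s_{e-1}\le j<s_e$, except that epoch $1$ starts at level $0$. Let $q=s_E$ and $J=s_E-1$, and set
\[
t_e=\frac{s_e}2,\quad \eta_e=\frac1{4s_e},\quad \mu_e=\Big(\frac{\eta_e}{16}\Big)^{3^r},\quad \tau_e=\frac{\mu_e}6,\quad \gamma_e=\Big(\frac{\mu_{e-1}}2\Big)^{3^r},\quad D_e=2^{2s_e^2}.
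\]
We use $\tau(j)=\tau_e$ in epoch $e$. Since $s_0\ge100^{r+1}$, we have
\begin{equation}\label{eq:params}
(2/\gamma_{e+1})^r\le2^{s_e},\qquad 2^r\tau_e^{-3(r+1)s_e}\le2^{s_e^2},\qquad \tau_0\ge3\cdot2^{-s_0},\qquad \mu_{e-1}\ge\gamma_e\ge2\eta_e .
\end{equation}
By Lemma~\ref{lem:proper}, we can choose $M$ with $\log M=2^{O(s_E^2)}$ such that a view is improper with probability at most $2^{-s_0-s_E^2}/s_E$.

Now fix a $\Theta$-sparse table. Given a weight system $w$, we define several functions on states, and from them a new weight system $\hat w$. In each definition, $e=(d,p)$ is the epoch that contains the level in question.

\paragraph{Progress of Earlier Phases.} Let $\delta(x)$ be the least $i\ge0$ such that all nodes within distance $d-1-i$ of the root of $x$ are dead at time $t_{e'}$, where $e'$ is the last epoch of phase $d-1$. Thus $\delta\le d$, and $\delta=0$ in phase $0$. Within a phase, $\delta$ does not change under extension. Since $\delta(y)$ is determined by the view of $y^-$, compatible states satisfy $\delta(y)\le\delta(x)+1$.

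\paragraph{Remaining Candidates and Exceptional Edges.} We define functions $\psi$ and $\chi$ epoch by epoch. Intuitively, $\psi$ is the risk that the ball of radius $d-p$ is not dead at the end of the epoch, and $\chi\ge1$ marks an exceptional edge. For $y$ in epoch $e$, let
\[
X(y,\alpha)=\sum_{j\text{ in epochs before }e}\chi\big(y_j,\alpha,y_{j+1}[\alpha]\big),\qquad X(y)=\sum_\alpha X(y,\alpha).
\]
Let $\ell=s_e-1$ be the last level of the epoch, and let $D=D_{e-1}$. For $k=0,\dots,d-p$ we define $f_k$ on level $\ell-(d-p)+k$. The function $f_0$ indicates that the root is not dead at time $t_e$, and
\[
f_k(x)=\cl{\sum_\alpha f_{k-1}(x[\alpha])\,X(x[\alpha],\alpha)\,\frac{D}{\max\{D,X(x[\alpha])\}}}.
\]
On level $\ell$, let $\psi(y)=\ind{\delta(y)\ge p}\,f_{d-p}(y)$ and $\chi=0$. On the other levels of the epoch, going down, let
\[
\psi(y)=\cl{\E[\psi\mid y]/\theta},
\]
where $\theta=\gamma_e/2$ on the first $r$ levels and $\theta=1-2\eta_e$ on the others. Note that $\delta(y)<p$ implies $\psi(y)=0$. With $g=\ind{\kappa\le p}(1-\psi)$, we set on these levels
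\[
\chi(y,\alpha,x)=\ind{\delta(y)=p}\cdot\frac4{\eta_e^2}\Big(w^p(y,\alpha,x)\,\E[g\mid y]-\E[g\mid y,\alpha,x]\Big)_+^2 .
\]

\paragraph{Potentials.} Let $\sigma(y)$ be $1$ if the view of $y$ is improper and $0$ otherwise. On the first level of each epoch $e$, we add $\psi(y)+X(y)/D_{e-1}$ to $\sigma(y)$. For $j=J,\dots,0$ and $i=r-1,\dots,0$, define on level $j$
\begin{align*}
\varphi^r(y)&=\cl{\sigma(y)+\tau(j)^{-3}\,\E[\varphi^0\mid y]},\\
\varphi^i(y)&=\cl{2\varphi^{i+1}(y)+\tau(j-1)^{-2}\textstyle\sum_\alpha I_{\varphi^{i+1}}(y,\alpha)^2}.
\end{align*}
The second summand of $\varphi^r$ is omitted on level $J$, and that of $\varphi^i$ on level $0$. For $0\le i\le r$, let
\[
u^i(y)=\ind{\kappa(y)\le i}\,\cl{2-2\varphi^i(y)}.
\]
Then $u^0\le\dots\le u^r$ and $u^i\ge\ind{\kappa\le i}-\varphi^i$. Moreover, $u^i(y)>0$ implies $\varphi^i(y)<1$, and for $i<r$ it implies $u^{i+1}(y)=1$.

\paragraph{New Weights.} Let $\xi(x,\alpha)=\cl{2-8\lambda_{x,\alpha}(u^p(1-\psi))/\eta_e}$. Set $\hat w^r=1$ and, for $i<r$,
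\[
\hat w^i(x,\alpha,y)=\ind{\delta(x)\le i}\cdot u^{i+1}(y)\cdot
\begin{cases}\max\{1-\psi(y),\ \xi(x,\alpha)\}&\text{if }i<p,\\ 1&\text{if }i\ge p.\end{cases}
\]
These numbers increase with $i$.

\begin{lemma}\label{lem:fixed}
There is a weight system with $w=\hat w$ on all pairs of positive probability.
\end{lemma}
\begin{proof}
The weight systems form a compact convex set in a finite-dimensional space. The probability of every state is continuous in $w$. This follows by induction on the level, since an extension is no more likely than its predecessor or its mark, and all denominators in its probability are positive if these two probabilities are.

Each function defined above is bounded uniformly in $w$, and it is continuous in $w$ wherever its argument has positive probability. Indeed, sums, products, minima, maxima, and the divisions that we use preserve this property. So do conditional expectations, because states whose probability tends to zero contribute vanishing terms.

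Let $P_w(x,\alpha,y)$ be the probability of the pair. The map that moves each $w^i(x,\alpha,y)$ to $w^i+P_w\cdot(\hat w^i-w^i)$, and leaves it unchanged if $P_w=0$, is therefore continuous. It sends weight systems to weight systems. Any fixed point, which exists by Brouwer's theorem, is as required.
\end{proof}

\subsection{Analysis of the Fixed Point}

Fix the weight system of Lemma~\ref{lem:fixed}. The next lemma is the only place where we use sparsity.

\begin{lemma}\label{lem:small}
On level $0$, we have $\E\varphi^0\le\tau_0$.
\end{lemma}
\begin{proof}
We first bound $\chi$. Suppose that $\delta(y)=p$ and $b_p(y)>0$; in all other cases $\chi(y,\cdot,\cdot)=0$. Then $b_{p-1}(y)=0$, so $\kappa\le p$ means $\kappa=p$. Let $h$ be the mean of $g$ given $y$ and $\kappa=p$, and let $h_\alpha(x)$ be its mean given also $y'[\alpha]=x$. By (P2),
\[
\big(w^p\,\E[g\mid y]-\E[g\mid y,\alpha,x]\big)_+\le w^p\,|h-h_\alpha(x)|,\qquad\text{where }w^p=w^p(y,\alpha,x).
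\]
Given $\kappa=p$, the distribution of $x$ is $w^p\lambda_{y,\alpha}/a_p\ge w^p\lambda_{y,\alpha}$. So \eqref{eq:bessel} shows that $\sum_\alpha\chi$ has mean at most $\eta_e^{-2}$ on each level of epoch $e$.

Consider the first level of epoch $e$, and write $s=s_{e-1}$. By the above, $\E X\le16s^3$. Next, sparsity gives $\E f_0\le\Theta/t_e$. Since $x[\alpha]$ has the distribution of a random state of its level, $\E f_k\le D_{e-1}\E f_{k-1}$. Using $(1-2\eta_e)^{s_e}\ge1/2$ and \eqref{eq:params}, we get
\[
\E\psi\le2\,(2/\gamma_e)^rD_{e-1}^r\,\Theta/t_e\le4s\cdot2^{s+2rs^2-s^3}.
\]
Therefore $\E[\psi+X/D_{e-1}]\le2^{-s-s^2}$ on this level.

By Lemma~\ref{lem:influence}, on level $j\ge1$ we have $\E\varphi^0\le(2+\tau(j-1)^{-2})^r\,\E\varphi^r\le\tau(j-1)^{-3r}\,\E\varphi^r$. On level $0$ the factor is $2^r$. Unroll the recursion for $\varphi^r$. By \eqref{eq:params}, the mean of $\sigma$ on a level $j\le s_e$ contributes to $\E\varphi^0$ on level $0$ with a factor of at most $2^{s_e^2}$. Improper views thus contribute at most $2^{-s_0}$, and the other terms at most $\sum_e2^{-s_{e-1}}\le2\cdot2^{-s_0}$.
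\end{proof}

\begin{definition}[Roles]
A state has \emph{role $i$} if it and all its predecessors satisfy $u^i>0$ and $\delta\le i$.
\end{definition}

A state of role $i<r$ also has role $i+1$. Any state $y$ that has a role satisfies $\varphi^r(y)<1$. In particular, its view is proper, and on levels $j<J$ we have $\E[\varphi^0\mid y]<\tau(j)^3$.

\begin{lemma}[Neighbors]\label{lem:nbr}
Let $x$ have role $i<r$ and level $j\ge1$. Let $y=x[\alpha]$ and $\tau=\tau(j-1)$. Then
\begin{enumerate}[label=(\alph*),noitemsep]
\item $y$ has role $i+1$;
\item $w^{i+1}(y,\alpha,x^-)=1$;
\item $\lambda_{x,\alpha}(\varphi^{i+1})\le2\tau$ and $\lambda_{x,\alpha}(u^{i+1})\ge b_{i+1}(y)-2\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j'<j$ we have $y_{j'}=x_{j'+1}[\alpha]$ and $\kappa(x_{j'+1})\le i$. By (P2), $w^i(x_{j'},\alpha,y_{j'})>0$, so $u^{i+1}(y_{j'})>0$. Also $\delta(y_{j'})\le\delta(x_{j'})+1\le i+1$.

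(b) This is trivial if $i+1=r$. Otherwise $\delta(y)\le i+1$ and $u^{i+2}(x^-)=1$. If $i+1<p$ on level $j-1$, then $\delta(x^-)<p$, and so $\psi(x^-)=0$.

(c) We have $\E[\varphi^{i+1}\mid y]<\tau^3$ by (a), and $I_{\varphi^{i+1}}(x,\alpha)<\tau$ because $\varphi^i(x)<1$. This gives the first bound. By (b) and (P2), the mark is at most $i+1$ with $\lambda_{x,\alpha}$-probability at least $b_{i+1}(y)$. This gives the second.
\end{proof}

\begin{lemma}[Small Marks Are Likely]\label{lem:marks}
Let $x$ have role $i$ and level $j<J$ in epoch $e=(d,p)$. Then
\begin{enumerate}[label=(\alph*),noitemsep]
\item $b_i(x)\ge\mu_e$, and $b_i(x)\ge\gamma_e$ if $i\ge p$;
\item $b_i(x)\ge1-\eta_e$ if $i\ge p$ and $j$ is not among the first $r$ levels of the epoch;
\item $\E[g\mid x]\ge\eta_e$ if $i=p$, $\psi(x)<1$, and $j$ is not the last level of the epoch.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i<r$. We claim that
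\begin{equation}\label{eq:a}
a_i(x,\alpha)=\lambda_{x,\alpha}(u^{i+1}),\qquad\text{or}\qquad i=p-1\ \text{ and }\ a_i(x,\alpha)\ge\eta_e/8 .
\end{equation}
For $i\ge p$ this is the definition of $\hat w$. For $i\le p-2$, all compatible $y$ have $\delta(y)<p$ and hence $\psi(y)=0$. For $i=p-1$, either $\xi(x,\alpha)=1$ or $\lambda_{x,\alpha}(u^p(1-\psi))>\eta_e/8$.

(a) Let $m=\eta_e/16$ if $i<p$, and $m=\mu_{e-1}/2\ge\eta_e/16$ otherwise. We show that $b_i(x)\ge m^{3^{r-i}}$, by induction on the level and downward induction on $i$. The case $i=r$ is trivial. Otherwise, put $m'=m^{3^{r-i-1}}\le1/2$, and consider $a_i(x,\alpha)-\tau_e$.
\begin{itemize}[noitemsep]
\item In the second case of \eqref{eq:a}, it is at least $\eta_e/16=m$.
\item In the first case, on the first level of the epoch, it is at least $\mu_{e-1}-2\tau_{e-1}-\tau_e\ge m$. This follows from Lemma~\ref{lem:nbr}(c), or from Lemma~\ref{lem:small} if $j=0$.
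\item In the first case, on later levels, it is at least $m'-3\tau_e\ge m'/2$, since $m'\ge\mu_e=6\tau_e$.
\end{itemize}
Thus $b_i(x)\ge m'\min\{m,m'/2\}\ge m'^3$.

(b) For $p\le i<r$ and after the first level, Lemma~\ref{lem:nbr}(c) gives
\[
1-b_i(x)\le(1-b_{i+1}(x))+\max_\alpha\big(1-b_{i+1}(x[\alpha])\big)+3\tau_e .
\]
By induction, $1-b_i(x)\le3\tau_e(2^{r-i}-1)\le\eta_e$ from $r-i$ levels after the first one.

(c) We have $\E[g\mid x]\ge b_p(x)-\E[\psi\mid x]>b_p(x)-\theta$. By (a) and (b), this is at least $\gamma_e/2\ge\eta_e$ on the first $r$ levels and at least $\eta_e$ on the others.
\end{proof}

\begin{lemma}[Dead Balls]\label{lem:dead}
Let $y$ have role $p$ and $\psi(y)<1$ on the last level of epoch $e=(d,p)$. Then all nodes within distance $d-p$ of its root are dead at time $t_e$.
\end{lemma}
\begin{proof}
We use induction over the epochs. If $\delta(y)<p$, the statement follows from the definition of $\delta$. Otherwise $f_{d-p}(y)<1$. We show by induction on $k\le d-p$ that if $x$ has role $d-k$ and $f_k(x)<1$, then the ball of radius $k$ around its root is dead at time $t_e$. This is clear for $k=0$.

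Let $k\ge1$. The root of $x$ is dead because $\delta(x)\le d-1$. Fix $\alpha$, and let $z=x[\alpha]$ and $p'=d-k+1$. It suffices to show that the ball of radius $k-1$ around the root of $z$ is dead. The state $z$ has role $p'$. Its predecessor on the first level of epoch $e$ has $\sigma<1$, so $X(z)<D_{e-1}$. If $X(z,\alpha)\ge1$, it follows that $f_{k-1}(z)<1$, and we are done by induction on $k$.

Suppose that $X(z,\alpha)<1$, and consider the earlier epoch $e'=(d,p')$. Write $\eta=\eta_{e'}$ and $\tau=\tau_{e'}$. We show that $\psi(z_j)<1$ on all levels $j$ of $e'$. The lemma for epoch $e'$ then finishes the proof, as $d-p'=k-1$.

If $\delta(z_j)<p'$, then $\psi(z_j)=0$ throughout the epoch, so assume that $\delta(z_j)=p'$. On the first level, $\psi(z_j)\le\sigma(z_j)<1$. Suppose that $\psi(z_j)<1$ and that $j$ is not the last level. Then $\E[g\mid z_j]\ge\eta$ by Lemma~\ref{lem:marks}(c), and $w^{p'}(z_j,\alpha,x_j)=1$ by Lemma~\ref{lem:nbr}(b). Since $\chi(z_j,\alpha,x_j)\le X(z,\alpha)<1$, we obtain
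\[
\lambda_{x_{j+1},\alpha}(g)=\E[g\mid z_j,\alpha,x_j]>\eta/2 .
\]
By Lemma~\ref{lem:nbr}(c), $\lambda_{x_{j+1},\alpha}(u^{p'}(1-\psi))\ge\eta/2-2\tau\ge\eta/4$. Hence $\xi(x_{j+1},\alpha)=0$. Finally, $\kappa(x_{j+2})\le p'-1$, so $w^{p'-1}(x_{j+1},\alpha,z_{j+1})>0$ by (P2). This forces $\psi(z_{j+1})<1$.
\end{proof}

\begin{lemma}[Extension]\label{lem:extend}
\begin{enumerate}[label=(\alph*)]
\item Some state of level $0$ has role $0$. Every state of role $i$ and level $j<J$ has an extension $x'$ with $u^i(x')>0$. This extension has role $i$ if $\delta(x')\le i$, and in particular if it lies in the same phase.
\item Let $e=(d,p)$ be the last epoch of phase $d$. Every state of role $p$ on the first level of the phase can be extended to a state of role $p$ on its last level, in which all nodes within distance $d-p$ of the root are dead at time $t_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
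(a) The first claim follows from Lemma~\ref{lem:small}. For the second, let $e$ be the epoch of level $j$. An extension has $\kappa\le i$ with probability at least $\mu_e$, and $\varphi^i=1$ with probability less than $\tau_e^3$.

(b) Use (a) to reach the first level of epoch $e$. There we have $\psi\le\sigma<1$. In each further step, an extension has $g>0$ with probability at least $\eta_e>\tau_e^3$, by Lemma~\ref{lem:marks}(c). So we can keep both role $p$ and $\psi<1$ until the last level. Lemma~\ref{lem:dead} then applies.
\end{proof}

\subsection{Lower Bound for Computation Time}

For both lower bounds, assume that the algorithm has node-averaged time at most $T$, and let $r=2\beta$ and $\Theta=4T+1$. We have $s_0\le\tow_{O(r)}(T)$, $s_E\le\tow_{2E}(s_0)$, and $q+M\le\tow_{O(1)}(s_E)$. Thus Lemma~\ref{lem:box} provides a box with a $\Theta$-sparse table whenever $n>\Delta\ge\tow_{c'(E+r)}(T)$, for a constant $c'$. We apply the construction above to this table. To reach a contradiction, it suffices to find an execution in which no node of depth at most $r$ in $\T'$ joins. The root then has no ruling set node within distance $\beta$ in the square of $\T'$.

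\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
Take $\omega=r$. Then $E=O(\beta^2)$, and every phase ends with $p=0$. Start with a state of role $0$ on level $0$. By Lemma~\ref{lem:extend}(b), a state of role $0$ at the start of phase $d$ extends to one at its end whose ball of radius $d$ is dead. All its extensions then have $\delta=0$, so Lemma~\ref{lem:extend}(a) takes us into the next phase with role $0$. After phase $r$, we have a proper $J$-view in which all nodes of depth at most $r$ are dead. Extend it arbitrarily to a labeling of $\T'$. In the resulting execution, all these nodes are eliminated.
\end{proof}

\subsection{Lower Bound for Termination Time}

Halted nodes cut the tree into parts that can no longer communicate. We can therefore treat the branches separately, and we only need to empty balls of radius $1$.

\begin{proof}[Proof of Theorem~\ref{thm:term}(b)]
Take $\omega=1$, so that $E=2r+1$. Let $\ell_d$ be the last level of phase $d$, and let $t(d)=t_e$ for its last epoch $e$. Given a labeling of $\T'$, call a node $v$ of depth $d\in[r]$ \emph{ready} if its $(\ell_d-1)$-view is that of a state of role $d$, and $v$ and its parent are dead at time $t(d)$.

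If $v$ is ready, then $v$ and its parent halt by round $t(d)/2$. In the square of $\T'$, these two nodes separate the proper descendants of $v$ from all other nodes. Consequently:
\begin{quote}
$(*)$ The outputs in the subtree of a ready node $v$ do not change if we relabel nodes that lie outside this subtree and have distance at least $\ell_d$ from $v$.
\end{quote}

We claim that if $v$ is ready, then we can relabel descendants of $v$ at distance at least $\ell_d$ from $v$ so that no node of depth at most $r$ in the subtree of $v$ joins. We use downward induction on $d$. For $d=r$ there is nothing to do.

Let $d<r$. Since $v$ is dead at time $t(d)$, all extensions of its state have $\delta\le d$ in phase $d+1$. By Lemma~\ref{lem:extend}, the state extends to a state of role $d$ and level $\ell_{d+1}$ in which $v$ and all its neighbors are dead at time $t(d+1)$. Write the view of this state around $v$. This changes only labels at distance at least $\ell_d$ from $v$. By Lemma~\ref{lem:nbr}(a), every child of $v$ is now ready.

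Apply the claim to the children one after another. Each application changes only labels in one child's subtree, at distance more than $\ell_{d+1}$ from $v$. The other children thus stay ready, and by $(*)$ the outputs in their subtrees do not change. Finally, restore the original labels outside the subtree of $v$. By $(*)$, this does not affect the outputs inside it. The claim follows.

Phases $0$ and $1$ both end with $p=0$. As in the previous proof, we obtain a state of role $0$ and level $\ell_1$ whose ball of radius $1$ is dead. Write its view around the root of $\T'$. The root is eliminated and all its children are ready. Applying the claim to them one after another gives an execution in which no node of depth at most $r$ joins.
\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:alg}}\label{app:alg}

We use the following result of Ghaffari and Kuhn~\cite{GK}. Given a proper $\zeta$-coloring of a graph with nonnegative edge weights, one can compute in $O(1/\varepsilon+\log^*\zeta)$ rounds a coloring with $O(1/\varepsilon)$ colors whose monochromatic edges carry at most an $\varepsilon$ fraction of the weight. The next lemma is a form of the rounding method of Faour et al.~\cite{FGGKR}. We include their argument for completeness.

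\begin{lemma}\label{lem:round}
Let $\mathbf u(x)$ be a linear function of variables $x_v$, one per node. Let $\mathbf c(x)$ be a linear function plus a combination of products $x_vx_{v'}$ for distinct nodes at distance at most $4$. Assume that all coefficients are nonnegative and known to the nodes involved. Given $x$ with values in $\{0,2^{-h},\dots,1/2,1\}$, we can compute a $0$-$1$ vector $\hat x$ with $\mathbf c(\hat x)-\mathbf u(\hat x)\le\frac65\mathbf c(x)-\mathbf u(x)$ in $O(h(h+\log^*\zeta))$ rounds.
\end{lemma}
\begin{proof}
Let $\varepsilon=1/(20h)$. For $i=h,\dots,1$, we round every value $2^{-i}$ to $0$ or $2^{1-i}$. Weight each pair by its current contribution to $\mathbf c$, and compute the coloring above. Let $\mathbf c'$ be $\mathbf c$ without the monochromatic products, and let $\rho=(1+3\varepsilon)^{i-1}$. The function $\rho\,\mathbf c'-\mathbf u$ is affine in the variables of any one color. We can therefore round the colors one after another without increasing it. The monochromatic products grow by a factor of at most $4$. The new vector $x'$ thus satisfies $\rho\,\mathbf c(x')-\mathbf u(x')\le\rho(1+3\varepsilon)\mathbf c(x)-\mathbf u(x)$. Chain these inequalities and use $(1+3\varepsilon)^h\le6/5$.
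\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mis}]
We derandomize one round of Luby's algorithm~\cite{ABI,Luby}. Isolated nodes are selected directly. Orient each edge towards the endpoint of larger degree, breaking ties by identifier. Call a non-isolated node \emph{good} if at least a third of its edges are incoming. At least half of the $m$ edges have a good endpoint~\cite{ABI}.

Let $x_v$ be the power of two in $(\frac1{16\deg v},\frac1{8\deg v}]$. Each good node $v$ picks a set $S_v$ of in-neighbors whose values sum to between $1/48$ and $1/4$. Define
\[
Z_v(x)=\sum_{a\in S_v}x_a-\sum_{\{a,a'\}\subseteq S_v}x_ax_{a'}-\sum_{a\in S_v}\ \sum_{a\to a'}x_ax_{a'},
\]
and write $\sum_{v\text{ good}}\deg(v)Z_v=\mathbf u-\mathbf c$, with $\mathbf u$ the linear part. Then $\mathbf u(x)\ge m/96$ and $\mathbf c(x)\le\mathbf u(x)/4$. Lemma~\ref{lem:round} gives $\hat x$ with $\mathbf u(\hat x)-\mathbf c(\hat x)=\Omega(m)$.

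Select the nodes that have value $1$ and no out-neighbor of value $1$. We always have $Z_v(\hat x)\le1$, and $Z_v(\hat x)\le0$ unless a node of $S_v$ is selected. Hence $\Omega(m)$ edges are deleted. Initially there are at most $L/2$ edges per node, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Split each set into blocks of size $K^2$, and divide its weight equally among them. Suppose that the blocks not hit so far have weight at most $\rho|C|$, where initially $\rho=W$. Summing over these blocks $S$, with weights $\omega_S$, define
\[
\mathbf u(x)=\sum_S\omega_S\sum_{v\in S}x_v,\qquad
\mathbf c(x)=\sum_S\omega_S\sum_{\{v,v'\}\subseteq S}x_vx_{v'}+\frac{\rho K^2}8\sum_{v\in C}x_v .
\]
Start from $x_v=K^{-2}$ on $C$. Then $\mathbf u(x)=\sum_S\omega_S$ and $\mathbf c(x)\le\frac58\rho|C|$. Lemma~\ref{lem:round} yields a set $Q'\subseteq C$ with
\[
\sum_S\omega_S\Big(1-|S\cap Q'|+\binom{|S\cap Q'|}2\Big)+\frac{\rho K^2}8|Q'|\le\frac34\rho|C| .
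\]
Each bracket is nonnegative, and it equals $1$ if $Q'$ misses $S$. So $|Q'|\le6|C|/K^2$, and we can continue with $3\rho/4$ in place of $\rho$.

Let $Q$ be the union of these sets over $\lceil\log_{4/3}2K\rceil$ repetitions. Then $|Q|\le|C|/K$, and the missed blocks have weight at most $W|C|/(2K)$. A set with $|S\cap Q|<|S|/(2K^2)$ has more than half of its blocks missed, which proves the lemma.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lb}}\label{app:lb}

Let $N_j$ be the number of nodes in a ball of radius $j$ in $\T$.

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Let $\Theta=4T+1$. We first turn a table that is not $\Theta$-sparse into a finite graph. The balanced distributions form a polytope in $N=M^{N_J}$ variables, whose constraints have coefficients in $\{0,\pm1\}$. So, for some $t$, sparsity fails at a vertex. By Cramer's rule, this vertex is the empirical distribution of a list of at most $N!$ views.

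By balancedness, for each color $\alpha$ there is an involution $\pi_\alpha$ of the list such that the $(J-1)$-view of the $\alpha$-neighbor in an entry $x$ equals the $(J-1)$-view of the root in $\pi_\alpha(x)$. By induction on the length, following a non-backtracking sequence of at most $J$ colors from $x$ leads to an entry whose root carries the label that $x$ prescribes for that position.

Let $g_\alpha$ be the permutation of the ball of radius $2J+8$ in $\T$ that swaps the endpoints of its $\alpha$-edges, and let $\mathcal G$ be the group generated by these permutations. The graph $B$ has nodes $(x,g)$ for entries $x$ and $g\in\mathcal G$. The node $(x,g)$ carries the root label of $x$ and has an $\alpha$-edge to $(\pi_\alpha(x),gg_\alpha)$. Every nonempty non-backtracking word of length at most $2J+8$ moves the root, so $B$ is $q$-regular with girth greater than $2J+8$. The view of $(x,g)$ is $x$. Thus more than a $\Theta/t$ fraction of the nodes of $B$ have their $t$-view in $A_t$. Moreover, $B$ has at most $m=N!\,N_{2J+8}!$ nodes, and $m\ge|V(\T')|$.

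Next we find boxes, by the usual proof of Erd\H{o}s's theorem~\cite{Erd}. There are at most $h=2^{JN}$ tables. Take $M$ disjoint groups of $N'=2Mm^2h^{m^M}$ identifiers each. Some table is defined by at least a $1/h$ fraction of the tuples that have one identifier from each group. Draw $m$ identifiers independently from each group. Applying Jensen's inequality once per group shows that all $m^M$ resulting tuples define this table with probability at least $h^{-m^M}$. A repeated identifier occurs with probability at most $Mm^2/N'$, which is smaller. So any $MN'$ identifiers contain a box with sets of size $m$. For a suitable constant $c$, we have $n\ge2MN'$ and $\Delta\ge q^2$.

Suppose that no such box has a $\Theta$-sparse table. As long as $MN'$ identifiers of $[n]$ are unused, find a box among them and build the graph $B$ for its table. Give each node with label $a$ its own identifier from $S_a$. Let $G$ be the disjoint union of the graphs $B^2$, with the at most $n/2$ unused identifiers as isolated nodes.

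In each $B^2$, more than a $\Theta/t$ fraction of the nodes is not eliminated by round $\lfloor t/2\rfloor$, for the corresponding $t$. An independent set of $B^2$ contains at most a $1/(q+1)\le1/t$ fraction of the nodes, since its members have disjoint closed neighborhoods in $B$. Hence more than a $(\Theta-1)/t$ fraction of the nodes needs more than $t/2$ rounds. The average time in $B^2$ therefore exceeds $2T$, and the average in $G$ exceeds $T$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proper}]
A state of level $j$ is determined by its $N_j$ labels and by at most $(q+2)^j$ marks. Let $H_j$ be the entropy of $\nu_j$. Since the states $y_\alpha$ are independent given $x$ and $\kappa$,
\[
H_{j+1}\ge H_j+\sum_\alpha\big(H(y_\alpha\mid x)-\log(r+1)\big).
\]
By (P1), $H(y_\alpha\mid x)=H_j-H(x^-,x[\alpha])$, where the last term is zero for $j=0$. The pair $(x^-,x[\alpha])$ is determined by $N_j-(q-1)^j$ labels and at most $(q+2)^j$ marks. As $N_{j+1}=N_j+q(q-1)^j$, the deficit $\epsilon_j=N_j\log M-H_j$ satisfies $\epsilon_0=0$ and
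\[
\epsilon_{j+1}\le(q+1)\epsilon_j+q\big((q+2)^j+1\big)\log(r+1).
\]
So the view of a state drawn from $\nu_J$ has entropy at least $N_J\log M-q^{O(J)}$.

On the other hand, there are at most $N_J^2M^{N_J-1}$ improper views. If they have probability $\pi$, the entropy of the view is at most $1+N_J\log M-\pi\log M+2\log N_J$. Comparing the two bounds gives $\pi\le q^{O(J)}/\log M$.
\end{proof}

\end{document}
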